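# Expected energy error of splitting integrators in modified Hamiltonian Monte Carlo for smooth anharmonic systems with summable interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

Splitting integrators for modified Hamiltonian Monte Carlo (MHMC) are tuned through a bound on the expected modified energy error, proved by Akhmatskaya, Fernández-Pendás, Radivojević and Sanz-Serna for harmonic forces. We prove bounds for coupled anharmonic systems of any dimension $D$, assuming that the derivatives of the potential of order two and higher have bounded row sums. The bounds hold for all time steps $h$ below a threshold independent of $D$, for every palindromic splitting, and for modified Hamiltonians of every even order $k$ (with a cut-off if $k\ge6$). Without convexity or weak coupling, the expected error over a leg of fixed duration is $O(Dh^{2k})$. For strongly convex potentials, the expected error after $L$ steps is at most $(2\sigma^2+CDh^\gamma)h^{2k}e^{Ch^2L}$, where $\gamma>0$ and $\sigma^2$ is an explicit equilibrium variance. Neither the constant 2 nor the order $h^2$ of the growth rate can be improved. If the potential is also uniformly analytic, the acceptance rate obeys an asymptotically sharp lower bound for up to $\exp(ch^{-2/3})$ steps.

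## Introduction

MHMC methods¹˒² carry out the Metropolis test of Hamiltonian Monte Carlo (HMC) with a truncation $\tilde H$ of the modified Hamiltonian of the integrator. The expected increment $\mathbb E[\Delta\tilde H]$ over an integration leg is the usual measure of the quality of that integrator. Building on the analysis of HMC by Blanes, Casas and Sanz-Serna,³ Akhmatskaya et al.⁴ proved that, at unit temperature,

$$0\le \mathbb E[\Delta\tilde H]\le\sum_{i=1}^D\rho(\omega_ih,b).\tag{1}$$

Here the system consists of harmonic oscillators with frequencies $\omega_i$, the integrator is a stable two-stage scheme with parameter $b$, the truncation has order four, and $\rho$ is an explicit rational function. The bound was later extended to three-stage schemes and to order six.⁵ Similar bounds underlie processed⁶ and adaptive⁷ integrators for HMC. All of them require harmonic forces.

For anharmonic systems, Ref. 4 states the scaling $\mathbb E[\Delta\tilde H]=O(Dh^{2k})$, supported by the harmonic calculation and by the theory of product targets.⁸ The recent treatment of that theory in Ref. 9 also concerns independent components. For coupled systems there are energy error estimates for Verlet-based samplers of the unmodified density,¹⁰⁻¹² and bias estimates for unadjusted samplers.¹³˒¹⁴ These need fewer derivatives than we do, but they do not address the modified density. In lattice field theory, integrators are tuned through the variance of the difference between the shadow and true Hamiltonians, on the heuristic assumption that the two ends of a leg are independent.¹⁵

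In this paper we prove the scaling $O(Dh^{2k})$ for smooth potentials with summable interactions. For strongly convex potentials in this class we obtain a variance bound with the optimal constant, with no decorrelation hypothesis. It comes from an inequality that contains (1) as an exact special case. We also show that the uniformity of (1) in the number of steps fails for anharmonic forces, and we determine the order of the worst growth rate. For analytic, strongly convex potentials, the acceptance rate nevertheless remains controlled over stretched-exponentially long legs.

Several ideas are borrowed. We use the relative entropy method,¹⁶ the passivity of Gibbs states,¹⁷ and the Helffer–Sjöstrand representation of variances.¹⁸ We also use optimal truncation from backward error analysis,¹⁹˒²⁰ whose many-body form is familiar from Floquet prethermalization.²¹

## Modified Hamiltonian Monte Carlo methods

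After a linear change of variables, the temperature is one and the mass matrix is the identity. We write

$$x=(q,p),\qquad H=\tfrac12|p|^2+U(q),\qquad \pi\propto e^{-H},\qquad F=\nabla U,\qquad z=(F,p)\in\mathbb R^{2D}.$$

One step $\psi$ is a palindromic composition of drifts $q\mapsto q+a_ihp$ and kicks $p\mapsto p-b_ihF$, with fixed real coefficients satisfying $\sum a_i=\sum b_i=1$. Its formal modified Hamiltonian and the truncations of it are

$$H^{[\infty]}=H+h^2H_3+h^4H_5+\cdots,\qquad H^{[m]}=\sum_{j=1}^m h^{j-1}H_j,$$

where $H_1=H$ and $H_j=0$ for even $j$. For instance, the two-stage family has

$$H_3=\frac{6b-1}{24}\,p^T\nabla^2U\,p+\frac{6b^2-6b+1}{12}\,|F|^2.$$

Each $H_j$ with $j\ge3$ is a polynomial in $z$ whose coefficients are built from the derivatives $\nabla^rU(q)$, $r\ge2$. Since $H_5$ is in general quartic in $p$, the function $\exp(-H^{[m]})$ need not be integrable for $m\ge6$.

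We therefore fix a smooth odd function $\chi$ with $0\le\chi'\le1$, equal to the identity on $[-2,2]$ and constant on $[3,\infty)$. Put

$$A=\log(1/h),\qquad \hat z_i=A\chi(z_i/A).$$

Let $\hat H_j$ be $H_j$ with $\hat z$ in place of $z$, and let $\hat H^{[m]}=H+\sum_{3\le j\le m}h^{j-1}\hat H_j$. For even $k$, the sampler of order $k$ uses

$$\tilde H=H^{[k]}\quad(k=2,4),\qquad \tilde H=\hat H^{[k]}\quad(k\ge6),\qquad \tilde\pi\propto e^{-\tilde H}.$$

Thus $k=2$ is HMC, and $k=4$ is the case of Ref. 4, with exact derivatives and no cut-off.

A leg is the map $\Psi=\psi^L$. We write $\Delta f=f\circ\Psi-f$, and the proposal is accepted with probability $\alpha=\min\{1,e^{-\Delta\tilde H}\}$. Expectations without a subscript refer to $\tilde\pi$.

## Error bounds for anharmonic systems

The four theorems in this section and the next are proved in the Supporting Information.

### Assumptions

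For a tensor $\mathcal T$, let $\|\mathcal T\|$ be the largest sum of absolute values of entries obtained by fixing one index, in any position, and summing over the others. For a vector this is the maximum norm.

* **(A1)** $U$ is smooth, $e^{-U}$ is integrable, and $\sup_q\|\nabla^rU(q)\|\le K_r$ for every $r\ge2$.
* **(A2)** $\nabla^2U\ge\kappa\,\mathrm{Id}$ for some $0<\kappa\le1$.
* **(A3)** $K_r\le K^rr!$ for some $K\ge1$.

Condition (A1) limits the total interaction felt by each coordinate. It allows bonded networks, summable long-range couplings and mean-field models. For example,

$$U=\sum_i\big(q_i^2/2+c_1\cos q_i+c_2\cos(q_{i+1}-q_i)\big)$$

satisfies (A1) and (A3) for all $c_1,c_2$, and satisfies (A2) if $|c_1|+4|c_2|<1$.

The positive constants $C,c,\gamma,h_0$ depend only on $k$, $\chi$, the integrator and the constants in the assumptions in force. **They never depend on $D$, $L$ or $h$.** Throughout, $0<h\le h_0$.

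### A general form of the harmonic bound

**Proposition.** *Let $I$ be any function and $R=\tilde H-I$. If $R$, $\Delta I$ and $\Delta\tilde H$ are integrable, then*

$$0\le\mathbb E[\Delta\tilde H]\le\log\mathbb E\,e^{2(R-\mathbb ER)}+2\,\mathbb E[\Delta I].\tag{2}$$

*Proof.* Preservation of volume gives $\mathbb E e^{-\Delta\tilde H}=1$ and $\mathbb E e^{-\Delta\tilde H+2R\circ\Psi}=\mathbb Ee^{2R}$. Apply Jensen's inequality to both left-hand sides, and use $R\circ\Psi=R+\Delta\tilde H-\Delta I$. ∎

For a stably integrated harmonic oscillator, rescale $q,p$ to $u,v$ so that $\tilde H=(u^2+v^2)/2$. The integrator conserves $u^2/\xi+\xi v^2$, where $\xi$ is the quantity called $\tilde\chi_h$ in Ref. 4. Choose

$$I=\tfrac14(\xi+\xi^{-1})(u^2/\xi+\xi v^2).$$

Then $2R=\frac12[(1-\xi^{-2})u^2+(1-\xi^2)v^2]$ and $\mathbb Ee^{2R}=1$. The right-hand side of (2) equals $\frac12(\xi-\xi^{-1})^2$, which is exactly $\rho$. Summing over modes gives (1).

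An anharmonic system has, in general, no exact invariant. The main task is to control $\mathbb E[\Delta I]$ for an approximate invariant, uniformly in $D$, as the law of the numerical solution moves away from $\tilde\pi$.

### Expected energy error

**Theorem 1.** *Under (A1), $\tilde\pi$ is a well-defined probability density and, for all $D$ and $L\ge1$,*

$$0\le\mathbb E[\Delta\tilde H]\le C\,D\,h^{2k}\,(Lh)^2\,e^{Ch^2L}.$$

No decay of correlations under $\pi$ is assumed. With convexity, the factor $(Lh)^2$ disappears and the leading constant can be identified. Define

$$\sigma^2=\min_{a\in\mathbb R}\operatorname{Var}_\pi(H_{k+1}-aH).$$

**Theorem 2.** *Under (A1) and (A2), $\sigma^2\le CD$ and, for all $D$ and $L\ge1$,*

$$0\le\mathbb E[\Delta\tilde H]\le\big(2\sigma^2+CDh^\gamma\big)\,h^{2k}\,e^{Ch^2L}.\tag{3}$$

The leading term is therefore the same for all legs of duration $Lh=o(1/h)$.

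### Acceptance rate

Let $\Phi$ be the standard normal distribution function.

**Theorem 3.** *Under (A1)–(A3), for all $D$ and all $L\le\exp(ch^{-2/3})$,*

$$\mathbb E[\alpha]\ge1-h^k\big(\sigma+C\sqrt D\,h^\gamma\big).\tag{4}$$

*Along any sequence of such problems with common constants, for which $h\to0$, $Dh^{2k}$ stays bounded and $\sigma h^k\to s$,*

$$\liminf\mathbb E[\alpha]\ge2\Phi(-s).\tag{5}$$

## Optimality of the bounds

### Harmonic oscillators

Take $U=|q|^2/2$, $k=4$ and a two-stage scheme. Then⁵

$$H_5=\frac{-30b^3+35b^2-15b+2}{120}\,|q|^2+\frac{20b^2-1}{240}\,|p|^2,$$

and hence

$$2\sigma^2h^8=D\,\frac{(12b^3-10b^2+6b-1)^2}{1152}\,h^8.$$

This is the $h^8$ term of $D\rho(h,b)$. The exact expected error is $D\rho(h,b)\sin^2(L\zeta_h)$, where $\zeta_h\sim h$ is the rotation angle of one step.⁴ Taking $b=1/4$ and $Lh\to\pi/2$ shows that the constant 2 in (3) cannot be lowered.

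For the same legs, with $\sigma h^4\to s>0$, the central limit theorem gives $\Delta\tilde H\Rightarrow\mathcal N(2s^2,4s^2)$. Thus $\mathbb E[\alpha]\to2\Phi(-s)$, and (5) is attained.

### Long legs

**Theorem 4.** *Fix an even $k$ and let $\psi$ be velocity Verlet. For every small $h$ there is a potential on $\mathbb R^4$, depending on $h$ but satisfying (A1)–(A3) with absolute constants, such that for all $L$*

$$\mathbb E[\Delta\tilde H]\ge\exp\big(ch^2L-Ch^{-4}\big)-C.$$

Two Verlet steps make up the two-stage scheme with $b=1/4$. So, even within the family of Ref. 4, no bound uniform in $L$ holds for this class of potentials. Moreover, the rate $Ch^2$ in Theorems 1 and 2 cannot be replaced by $o(h^2)$.

## Conclusions

For small time steps and smooth summable interactions, the expected modified energy error over a leg of fixed duration is $O(Dh^{2k})$. Under strong convexity, $2\sigma^2h^{2k}$ takes over the role of the harmonic bound. For two-stage schemes and $k=4$, $\sigma^2$ is a polynomial in $b$ of degree at most six, with coefficients determined by equilibrium covariances. Minimizing it is a way of choosing $b$ that takes anharmonic forces into account; we have not tested this numerically.

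The theorems concern the dynamics step only, and not the momentum update or the importance weights. They do not cover singular potentials or time steps near the stability limit. We do not know whether the exponent $2/3$ in Theorem 3 is optimal.

## References

1. Izaguirre, J. A.; Hampton, S. S. *J. Comput. Phys.* **2004**, *200*, 581–604.
2. Akhmatskaya, E.; Reich, S. *J. Comput. Phys.* **2008**, *227*, 4934–4954.
3. Blanes, S.; Casas, F.; Sanz-Serna, J. M. *SIAM J. Sci. Comput.* **2014**, *36*, A1556–A1580.
4. Akhmatskaya, E.; Fernández-Pendás, M.; Radivojević, T.; Sanz-Serna, J. M. *Langmuir* **2017**, *33*, 11530–11542.
5. Radivojević, T.; Fernández-Pendás, M.; Sanz-Serna, J. M.; Akhmatskaya, E. *J. Comput. Phys.* **2018**, *373*, 900–916.
6. Blanes, S.; Calvo, M. P.; Casas, F.; Sanz-Serna, J. M. *SIAM J. Sci. Comput.* **2021**, *43*, A3357–A3371.
7. Nagar, L.; Fernández-Pendás, M.; Sanz-Serna, J. M.; Akhmatskaya, E. arXiv:2307.02096.
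8. Beskos, A.; Pillai, N.; Roberts, G.; Sanz-Serna, J. M.; Stuart, A. *Bernoulli* **2013**, *19*, 1501–1534.
9. Dobson, P.; Sanz-Serna, J. M.; Zygalakis, K. C. arXiv:2607.00586.
10. Chen, Y.; Gatmiry, K.; Jiang, M. arXiv:2304.04724.
11. Bou-Rabee, N. arXiv:2611.32322.
12. Oberdörster, S. arXiv:2611.21305.
13. Camrud, E.; Durmus, A.; Monmarché, P.; Stoltz, G. arXiv:2306.09513.
14. Chen, Y.; Cheng, X.; Niles-Weed, J.; Weare, J. arXiv:2607.15208.
15. Clark, M. A.; Joó, B.; Kennedy, A. D.; Silva, P. J. arXiv:1011.0230 and arXiv:1108.1828.
16. Yau, H.-T. *Lett. Math. Phys.* **1991**, *22*, 63–80.
17. Pusz, W.; Woronowicz, S. L. *Commun. Math. Phys.* **1978**, *58*, 273–290.
18. Helffer, B.; Sjöstrand, J. *J. Stat. Phys.* **1994**, *74*, 349–409.
19. Benettin, G.; Giorgilli, A. *J. Stat. Phys.* **1994**, *74*, 1117–1143.
20. Hairer, E.; Lubich, C.; Wanner, G. *Geometric Numerical Integration*, 2nd ed.; Springer, 2006.
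21. Ho, W. W.; Mori, T.; Abanin, D. A.; Dalla Torre, E. G. arXiv:2212.00041.

---

# Supporting Information

We write $|\cdot|_s$ for the $\ell^s$ norm, $\mathrm{KL}$ for relative entropy and $\mathrm{TV}$ for total variation distance. The constants $C,c$ and the integer exponent $d$ may change from line to line. We often use that any fixed power of $A$ is smaller than any fixed negative power of $h$, once $h_0$ is small.

Put $\hat H=\hat H^{[k]}$ and $\hat\pi\propto e^{-\hat H}$, and define

$$z_i^{\le}=z_i\mathbf 1_{|z_i|\le A},\qquad z^>=z-z^\le,\qquad Q=|z^>|_2^2,\qquad Q_d=\sum_i\big(1+\min\{|z_i|,A\}\big)^d.$$

Note that $A|z^>|_1\le Q$.

## 1 Estimates for one step

Hölder's inequality, with the absolute values of the entries of $\mathcal T$ as weights, gives

$$|\mathcal T[u_1,\dots,u_r]|\le\|\mathcal T\|\prod_j|u_j|_{s_j}\qquad\text{if }\sum_j1/s_j=1.\tag{S1}$$

The norm $\|\cdot\|$ is submultiplicative when two tensors are contracted along one index.

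**Trees.** Take a finite tree with at least one edge. Place $p$ or $F$ at each leaf, place $\nabla^rU(q)$ at each vertex of degree $r\ge2$, and contract along the edges. A *tree polynomial* is a finite linear combination of these functions, with coefficients that are polynomials in $h$ independent of $U$ and $D$.

Let $\{f,g\}=\nabla_qf\cdot\nabla_pg-\nabla_pf\cdot\nabla_qg$, and put

$$\mathcal L_1=\{\cdot,|p|^2/2\}=p\cdot\nabla_q,\qquad \mathcal L_2=\{\cdot,U\}=-F\cdot\nabla_p.$$

The operator $\mathcal L_1$ attaches a new $p$-leaf to a vertex not labelled $p$, and $\mathcal L_2$ replaces a $p$-leaf by $-F$; both sum over all choices. The bracket of two trees is a signed sum of trees. Also, $\mathcal L_1H=-\mathcal L_2H=p\cdot F$.

The Baker–Campbell–Hausdorff formula²⁰ gives, for every smooth potential, the identity of formal series

$$f\circ\psi=\exp\big(h\{\cdot,H^{[\infty]}\}\big)f.\tag{S2}$$

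In particular, $H^{[m]}\circ\psi-H^{[m]}=O(h^{m+1})$ formally.

Put $\ell=\sum|a_i|+\sum|b_i|$. The logarithm of the product of exponentials defining $\psi$ is majorized by $-\log(2-e^{\ell h})$. The Dynkin–Specht–Wever theorem allows each word of length $j$ in this logarithm to be replaced by $1/j$ times its iterated bracket. Therefore, for $j\ge2$,

$$H_j=\sum_{i_1,\dots,i_{j-2}}c_{i_1\dots i_{j-2}}\,\mathcal L_{i_1}\cdots\mathcal L_{i_{j-2}}(p\cdot F),\qquad\sum|c_{i_1\dots i_{j-2}}|\le C^j.\tag{S3}$$

One step is a piecewise flow of total duration $\ell h$. Iterating the fundamental theorem of calculus along it bounds the remainder of $f\circ\psi$, after the terms of order less than $n$, by

$$\frac{(\ell h)^n}{n!}\max|\mathcal L_{i_1}\cdots\mathcal L_{i_n}f|.\tag{S4}$$

The maximum is over all words and all points of the path.

**Cut-offs.** Regard a tree polynomial $f$ as a function of $(q,z)$, and let $\hat f(q,z)=f(q,\hat z)$. We use both derivatives with respect to $x$ and partial derivatives with respect to $(q,z)$.

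A differentiation raises the order of a tensor at a vertex, or turns a leaf into the diagonal matrix with entries $\chi'(z_i/A)$. It may also insert a factor $\nabla^2U$ through the chain rule. No cycle is created, and the diagonal tensors formed from derivatives of $\chi$ have bounded norm. Every derivative of $\hat f$ of fixed order is therefore a sum of boundedly many tensors of bounded norm, with some slots filled by $\hat z$. By (S1),

$$|\hat f|\le CQ_d,\qquad\|\nabla^r\hat f\|\le CA^d\quad(r=1,2,3),\tag{S5}$$

for either kind of derivative, or a mixture of the two.

In particular, for fixed $m$ the function $V=\hat H^{[m]}-H$ is bounded, and $\|\nabla V\|+\|\nabla^2V\|\le h$. Since $H_3$ is quadratic in $z$, we also have $\|\nabla_zV\|\le Ch^2A$.

**Lemma S1.** *Fix $m\ge2$ and $n\ge3$. Suppose that $H^{[m]}\circ\psi-H^{[m]}=P+O(h^n)$ formally for every potential, where $P$ is a tree polynomial. Under (A1),*

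$$\big|\hat H^{[m]}\circ\psi-\hat H^{[m]}-P(q,z^\le)\big|\le C\big(h^nQ_d+h^2Q\big).$$

*Proof.* Fix $q$ and let $z=(F,p)$ be arbitrary. The potential

$$U_F(y)=U(y)+(F-\nabla U(q))\cdot y$$

has gradient $F$ at $q$ and the same higher derivatives as $U$. Take one step from $(q,p)$ with this potential. Denote the result by $(q',z')$, and the increment of the corresponding $\hat H^{[m]}$ by $\delta(z)$.

Let $B$ stand for any point-dependent matrix with $\|B\|\le C$. Induction over the substeps gives

$$q'-q=hp+h^2Bz,\qquad p'=p-hF+h^2Bz,\qquad F'=F+hBz,$$

$$\partial_zq'=(0,h\,\mathrm{Id})+h^2B,\qquad\partial_zp'=(-h\,\mathrm{Id},\mathrm{Id})+h^2B,\qquad\partial_zF'=(\mathrm{Id},0)+hB.$$

Hence the $z$-gradient of $\frac12|p'|^2-\frac12|p|^2+U_F(q')-U_F(q)$ is

$$(\partial_zp')^Tp'-(0,p)+(\partial_zq')^TF'+(q'-q,0)=h^2Bz.$$

The $z$-gradient of $V(q',z')-V(q,z)$ has maximum norm at most $C(h^2A+h^3A^d)\le Ch^2A$. Integrating along the segment from $z^\le$ to $z$, we obtain

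$$|\delta(z)-\delta(z^\le)|\le Ch^2\big(A|z^>|_1+|z^>|_2^2\big)\le Ch^2Q.$$

Along the step started at $z^\le$, every $\ell^s$ norm of $z$ stays below $(1+Ch)|z^\le|_s$. The cut-off is thus inactive on that step. Now (S4) and (S1) give $|\delta(z^\le)-P(q,z^\le)|\le Ch^nQ_d$. ∎

## 2 Entropy estimates

Call a probability density $\mu\propto e^{-H-W}$ *admissible* if $W=aH+V$, where $V$ is smooth and bounded and

$$|a|+\sup\|\nabla V\|+\sup\|\nabla^2V\|\le Ch.$$

Both $\pi$ and $\hat\pi$ are admissible. We use the entropy inequality

$$\mathbb E_\nu g\le\mathrm{KL}(\nu\|\mu)+\log\mathbb E_\mu e^g.\tag{S6}$$

**Lemma S2.** *Assume (A1) and let $\mu$ be admissible. For every set $\mathcal I$ of indices,*

$$\mathbb E_\mu\exp\Big(2c\sum_{i\in\mathcal I}z_i^2\Big)\le C^{|\mathcal I|}.\tag{S7}$$

*With $\varepsilon=e^{-cA^2/2}$, every probability measure $\nu$ satisfies*

$$\mathbb E_\nu Q\le C\big(\mathrm{KL}(\nu\|\mu)+\varepsilon D\big),\qquad\mathbb E_\nu Q_d\le C\big(D+A^d\,\mathrm{KL}(\nu\|\mu)\big).\tag{S8}$$

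The number $\varepsilon$ tends to zero faster than any power of $h$.

*Proof.* Put $E=H+W$. Its Hessian is bounded, so $E(x-v)\le E(x)-v\cdot\nabla E(x)+C|v|^2/2$. Integrating $e^{-E(x-v)}$ over $x$ gives

$$\mathbb E_\mu e^{v\cdot\nabla E}\le e^{C|v|^2/2}.$$

Average this over a centred Gaussian $v$ supported on $\mathcal I$, with variance $t=1/(2C)$ in each coordinate. The result is

$$\mathbb E_\mu\exp\Big(\frac t2\sum_{i\in\mathcal I}(\partial_iE)^2\Big)\le2^{|\mathcal I|/2}.$$

Since $|z_i|\le2|\partial_iE|+1$, this proves (S7).

Now let $0\le\phi(y)\le c(1+y^2)$ and $\theta=\sup_y\phi(y)e^{-cy^2}$. Then $e^{\phi(y)}\le1+e^c\theta e^{2cy^2}$. Expanding the product over $i$ and using (S7), we find

$$\mathbb E_\mu e^{\sum_i\phi(z_i)}\le(1+C\theta)^{2D}.$$

For $\phi=cy^2\mathbf 1_{|y|>A}$ we have $\theta\le C\varepsilon$. For $\phi=c(1+A)^{-d}(1+\min\{|y|,A\})^d$ we have $\theta\le C(1+A)^{-d}$. In both cases (S6) gives (S8). ∎

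Let $\nu_n$ be the law of $\psi^n(x)$ when $x\sim\tilde\pi$, and put $S_n=\mathrm{KL}(\nu_n\|\hat\pi)$.

**Lemma S3.** *Under (A1), $\tilde\pi$ is well defined, $S_0\le C\varepsilon D$, and*

$$S_{n+1}-S_n=\mathbb E_{\nu_n}[\hat H\circ\psi-\hat H],\qquad 0\le\mathbb E[\Delta\tilde H]\le(1+Ch^2)S_L+C\varepsilon D.\tag{S9}$$

*Proof.* Put $g=\hat H-\tilde H$. This function vanishes unless $k=4$. In that case $g=h^2(\hat H_3-H_3)$, and since $H_3$ is quadratic in $z$,

$$|g|\le Ch^2\big(A|z-\hat z|_1+|z-\hat z|_2^2\big)\le Ch^2Q.$$

By (S7), $\tilde\pi\propto e^g\hat\pi$ is normalizable and $\mathbb E|z|_2^2<\infty$. As $|z\circ\psi|_2\le2|z|_2$, Lemma S1 shows that all the increments in (S9) are integrable.

Jensen's inequality and (S8) give

$$S_0\le\mathbb E_{\tilde\pi}g-\mathbb E_{\hat\pi}g\le Ch^2(S_0+\varepsilon D),$$

so $S_0\le C\varepsilon D$. The identity in (S9) is a volume-preserving change of variables. Finally,

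$$\mathbb E[\Delta\tilde H]=S_L-S_0-\mathbb E_{\nu_L}g+\mathbb E_{\nu_0}g.$$

The upper bound follows from (S8), and the lower bound from (2). ∎

## 3 Proof of Theorem 1

We first express the one-step error, up to order $h^{2k+2}$, as a Poisson bracket with $H^{[k]}$. Write

$$H^{[\infty]}=H^{[k]}+h^kZ,\qquad\mathcal D=\{\cdot,H^{[\infty]}\},\qquad\mathcal D_k=\{\cdot,H^{[k]}\}.$$

Then $\mathcal DH^{[k]}=-h^k\mathcal D_kZ$ and $\mathcal D=\mathcal D_k+O(h^k)$. By (S2), formally,

$$H^{[k]}\circ\psi-H^{[k]}=-h^k\sum_{j\ge1}\frac{h^j}{j!}\mathcal D^{j-1}\mathcal D_kZ=h^{k+1}\{H^{[k]},G\}+O(h^{2k+2}).$$

Here $G$ is the tree polynomial obtained by truncating $\sum_{j\ge1}h^{j-1}\mathcal D_k^{j-1}Z/j!$ after order $h^k$. Replacing $\mathcal D$ by $\mathcal D_k$ affects only the terms with $j\ge2$, which accounts for the order of the remainder.

Put $J=\{\hat H,\hat G\}$. As a function of $(q,z)$, it agrees with $\{H^{[k]},G\}$ at $z^\le$. By (S5), its $z$-gradient is $A^dBz$ plus a vector of maximum norm at most $CA^d$. Integrating along a segment as before gives $|J(q,z)-J(q,z^\le)|\le CA^dQ$. Lemma S1 now yields

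$$\hat H\circ\psi-\hat H\le h^{k+1}J+C\big(h^{2k+2}Q_d+h^2Q\big).\tag{S10}$$

To bound $\mathbb E_{\nu_n}J$, let $\Theta_t$ be the Hamiltonian flow of $\hat G$. It is globally defined and preserves volume. For $|t|\le h$ it changes each $z_i$ by at most $ChA^d\le1$.

The function $\{J,\hat G\}$ is a sum of terms $\mathcal T[\hat z,\dots,\hat z]$ and $\mathcal T[z,\hat z,\dots,\hat z]$ with $\|\mathcal T\|\le C$. Its absolute value is therefore at most $C(Q_d+A^d|z-\hat z|_1)$. A component that exceeds $2A$ in modulus after the flow exceeded $A$ before it. Hence

$$|\{J,\hat G\}\circ\Theta_t|\le C(Q_d+A^dQ),\qquad|t|\le h.$$

The image of $\nu_n$ under $\Theta_{-t}$ has nonnegative entropy relative to $\hat\pi$. For $0<t\le h$, Taylor's formula and (S8) thus give

$$0\le S_n+\mathbb E_{\nu_n}[\hat H\circ\Theta_{-t}-\hat H]\le S_n-t\,\mathbb E_{\nu_n}J+Ct^2(D+A^dS_n).$$

Take $N=\min\{L,h^{-2}\}$ and $t=Nh^{k+1}\le h$. We obtain

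$$h^{k+1}\mathbb E_{\nu_n}J\le CS_n/N+CNh^{2k+2}D.$$

Together with (S8)–(S10) and $h^2\le1/N$, this implies

$$S_{n+1}\le(1+C/N)S_n+CNh^{2k+2}D.$$

Since $N\le L$ and $L/N\le1+h^2L$, we conclude that $S_L\le CL^2h^{2k+2}De^{Ch^2L}$. Lemma S3 completes the proof. ∎

## 4 Proof of Theorem 2

We use the Poincaré inequality in the following standard form: if $\mu\propto e^{-E}$ and $\nabla^2E\ge\kappa'\mathrm{Id}$, then $\operatorname{Var}_\mu f\le\mathbb E_\mu|\nabla f|_2^2/\kappa'$. Under (A2) it applies to every admissible density, with $\kappa'=\kappa/2$.

With (S1) and (S7), it gives $\operatorname{Var}_\pi H_{k+1}\le CD$. Moreover, $\operatorname{Var}_\pi H\ge\operatorname{Var}_\pi(|p|^2/2)=D/2$. Hence $\sigma^2\le CD$, and the minimizer $a_*$ in the definition of $\sigma^2$ satisfies $|a_*|\le C$.

**Lemma S4.** *Assume (A1) and (A2), and put $f=\hat H_{k+1}-a_*H$. There is $\gamma\in(0,1]$ such that $|\operatorname{Var}_\mu f-\sigma^2|\le CDh^\gamma$ for every admissible $\mu$.*

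*Proof.* First take $\mu=\pi$. Removing the cut-offs one at a time expresses $\nabla(\hat H_{k+1}-H_{k+1})$ as a sum of boundedly many vectors $\mathcal T[u_1,\dots,u_r,\cdot]$ with $\|\mathcal T\|\le C$. The $i$th component of each $u_j$ is bounded by $1+|z_i|$. One of the $u_j$ is $\hat z-z$ or $(\chi'(z_i/A)-1)_i$, so its $i$th component vanishes if $|z_i|\le2A$. By (S1), Hölder's inequality and (S7),

$$\mathbb E_\pi|\mathcal T[u_1,\dots,u_r,\cdot]|_2^2\le C\prod_j\big(\mathbb E_\pi|u_j|_{2r}^{2r}\big)^{1/r}\le CDe^{-cA^2}.$$

The Poincaré inequality then gives $\operatorname{Var}_\pi f=\sigma^2+O(Dh)$.

For general $\mu\propto e^{-H-W}$, consider the stationary solutions of

$$dX_t=-\nabla H(X_t)\,dt+\sqrt2\,dw_t,\qquad dY_t=-\nabla(H+W)(Y_t)\,dt+\sqrt2\,dw_t,$$

driven by the same two-sided Brownian motion. Their laws are $\pi$ and $\mu$. Strong convexity gives

$$|X_t-Y_t|_2\le\int_{-\infty}^te^{-\kappa(t-\tau)}|\nabla W(Y_\tau)|_2\,d\tau,$$

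so the mean of $|X_t-Y_t|_2^2$ is at most $Ch^2D$.

Integration by parts in the Langevin semigroup gives the standard representation

$$\operatorname{Var}_\pi f=\int_0^\infty\big\langle\nabla f(X_t)^TM_t\nabla f(X_0)\big\rangle\,dt,\qquad\dot M_t=-\nabla^2H(X_t)M_t,\quad M_0=\mathrm{Id}.$$

The brackets denote the mean over the diffusion. The same formula holds for $\mu$, with $Y$ and $H+W$. We compare the two integrands using three facts.

* Over a time $t$, both propagators and their transposes have operator norm at most $e^{-\kappa t/2}$ on $\ell^2$ and at most $e^{Ct}$ on $\ell^4$.
* The map $\nabla f$ is $CA^d$-Lipschitz. For $s=2,4$, the mean of $|\nabla f|_s^s$ is at most $CA^dD$ under either law.
* By (S1), $\big|u^T\big(\nabla^2H(X)-\nabla^2(H+W)(Y)\big)v\big|\le C|X-Y|_2|u|_4|v|_4+Ch|u|_2|v|_2$.

Each integrand is at most $CA^dDe^{-\kappa t/2}$ in modulus. Duhamel's formula for the difference of the propagators, followed by Hölder's inequality, shows that the integrands differ by at most $CA^dDhe^{Ct}$. Split the integral at the time when $e^{Ct}=h^{-1/2}$. The two variances then differ by at most $CA^dDh^{2\gamma}\le CDh^\gamma$, for some $\gamma>0$. ∎

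Set $m=6k$ and

$$I=(1-a_*h^k)\hat H^{[m]},\qquad R=\hat H-I-\mathbb E_{\hat\pi}[\hat H-I],\qquad\Lambda(t)=\log\mathbb E_{\hat\pi}e^{tR}.$$

By (S5), $R=-h^k(f+f_1)$ for a function $f_1$ with $\|\nabla f_1\|\le Ch$. For $|t|\le2$ the density $\mu_t=e^{tR-\Lambda(t)}\hat\pi$ is admissible, and $\Lambda''(t)=\operatorname{Var}_{\mu_t}R$. Also $\Lambda(0)=\Lambda'(0)=0$. Lemma S4 and the Poincaré inequality for $f_1$ give

$$\Lambda(t)=\tfrac12t^2h^{2k}\big(\sigma^2+O(Dh^\gamma)\big),\qquad|t|\le2.\tag{S11}$$

We now use the entropy form of (2). By (S9),

$$S_L=S_0+\mathbb E_{\nu_L}R-\mathbb E_{\nu_0}R+\sum_{n<L}\mathbb E_{\nu_n}[I\circ\psi-I].$$

Inequality (S6), applied to $2R$ and to $-hR$, gives

$$\mathbb E_{\nu_L}R\le\frac{S_L+\Lambda(2)}2,\qquad-\mathbb E_{\nu_0}R\le\frac{S_0+\Lambda(-h)}h\le CDh^{2k+1}.$$

Lemma S1, with $P=0$ and remainder of order $m+1$, and (S8) give

$$\mathbb E_{\nu_n}|I\circ\psi-I|\le Ch^2\big(S_n+Dh^{2k+1}\big).$$

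Consequently, for every $L$,

$$S_L\le\Lambda(2)+CDh^{2k+1}+Ch^2\sum_{n<L}\big(S_n+Dh^{2k+1}\big).$$

The discrete Gronwall inequality yields $S_L\le(\Lambda(2)+CDh^{2k+1})e^{Ch^2L}$. The theorem follows from (S11) and (S9). ∎

## 5 Proof of Theorem 3

We may assume $D\le h^{-2k-1}$. Otherwise (4) is trivial for $\gamma\le1/2$, and the sequences in (5) eventually satisfy this restriction.

**Growth of the coefficients.** Give a tree the weight $\prod_v(\deg v)!$. For a linear combination of trees, add the weights multiplied by the absolute values of the coefficients.

On trees with at most $l$ edges, $\mathcal L_1$ multiplies the weight by at most $\sum_v(\deg v+1)\le4l$, and $\mathcal L_2$ by at most $l+1$. By (S3), for $j+r\ge2$ the polynomial $\mathcal L_{i_1}\cdots\mathcal L_{i_r}H_j$ consists of trees with at most $j+r-1$ edges, and its weight is at most $C^{j+r}(j+r)!$.

A tree with $l$ edges has at most $l+1$ leaves. Under (A3), its tensor has norm at most $K^{2l}$ times its weight. Thus, for any $A'\ge1$,

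$$|\mathcal L_{i_1}\cdots\mathcal L_{i_r}H_j|\le D(CA')^{j+r}(j+r)!\qquad\text{if }|z|_\infty\le3A'.\tag{S12}$$

Two differentiations of a cut-off tree cost a further factor of at most $Cj^2$. So the gradient and Hessian of $H_j$, cut off at level $A'$, have norm at most $(CA')^jj!$.

**An almost invariant density.** Put $A_1=h^{-1/3}$ and $n=\lfloor\theta h^{-2/3}\rfloor$, where $\theta>0$ is a small constant. Then $hA_1n\le\theta$. Let $H^\sharp$ be defined like $\hat H^{[n]}$, but with cut-off level $A_1$, and let

$$\pi^\sharp\propto\exp\big(-(1-a_*h^k)H^\sharp\big).$$

The numbers $h^{j-1}(CA_1)^jj!$ decrease geometrically for $3\le j\le n$, so their sum is at most $Ch^2A_1^3=Ch$. Hence $\pi^\sharp$ is admissible, and (S7) gives

$$\pi^\sharp(|z|_\infty>A_1)\le CDe^{-cA_1^2}.$$

If $|z|_\infty\le A_1$, the cut-off is inactive throughout one step. Expand each $H_j\circ\psi$ with a remainder of order $n+2-j$. In the increment of $H^\sharp$, all terms of total order at most $n$ cancel. For small $\theta$, (S4) and (S12) give

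$$|H^\sharp\circ\psi-H^\sharp|\le Dnh^{-1}(ChA_1n)^{n+2}\le De^{-n}.$$

Therefore

$$\mathrm{TV}(\pi^\sharp,\pi^\sharp\circ\psi)=\mathbb E_{\pi^\sharp}\Big(1-\frac{\pi^\sharp\circ\psi}{\pi^\sharp}\Big)_+\le CD\exp(-c_1h^{-2/3})$$

for some $c_1>0$. Composition with $\psi$ preserves total variation distances. By the triangle inequality,

$$\mathrm{TV}(\pi^\sharp,\pi^\sharp\circ\Psi)\le h^{k+1}\qquad\text{for }L\le\exp(c_1h^{-2/3}/2).$$

**Comparison with the sampled density.** Recall that $\mu_1\propto e^{-I}$ and $m=6k$. On the set $\{|z|_\infty\le A\}$ both cut-offs are inactive, and (S12) gives

$$|H^\sharp-\hat H^{[m]}|\le CDh^mA^{m+1}\le h^{k+1}.$$

By (S7), the complement of this set has probability at most $h^{k+1}$ under both $\mu_1$ and $\pi^\sharp$. Hence $\mathrm{TV}(\mu_1,\pi^\sharp)\le Ch^{k+1}$. Using also Lemma S3 and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, we obtain

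$$\mathrm{TV}(\mu_1,\mu_1\circ\Psi)+\mathrm{TV}(\tilde\pi,\hat\pi)\le Ch^{k+1}.\tag{S13}$$

Now $\mathbb E[\alpha]=\int\min\{\tilde\pi,\tilde\pi\circ\Psi\}=1-\mathrm{TV}(\tilde\pi,\tilde\pi\circ\Psi)$, and $\mathrm{KL}(\hat\pi\|\mu_1)=\Lambda(1)$. It follows that

$$1-\mathbb E[\alpha]\le2\,\mathrm{TV}(\hat\pi,\mu_1)+Ch^{k+1}\le\sqrt{2\Lambda(1)}+Ch^{k+1}.$$

With (S11), this proves (4) after halving $\gamma$.

For (5), put $w=\hat\pi/\mu_1$. By (S11), for $|t|\le1$,

$$\log\mathbb E_{\mu_1}w^t=\Lambda(1-t)-(1-t)\Lambda(1)\longrightarrow\tfrac12s^2(t^2-t).$$

Thus $\log w\Rightarrow\mathcal N(-s^2/2,s^2)$ under $\mu_1$. Let $u=e^{-s^2/2}$ and $g=\min\{\hat\pi,u\mu_1\}$. Then

$$\int g=\mathbb E_{\mu_1}\min\{w,u\}\longrightarrow\Phi(-s)+u/2.$$

Pointwise,

$$\min\{\hat\pi,\hat\pi\circ\Psi\}\ge\min\{g,g\circ\Psi\}\ge g+g\circ\Psi-u\max\{\mu_1,\mu_1\circ\Psi\}.$$

Integrating and using (S13) gives $\liminf\mathbb E[\alpha]\ge2\Phi(-s)$. ∎

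## 6 Proof of Theorem 4

We prescribe an outward spiral and build a potential for which nearby Verlet trajectories follow it.

**The spiral.** Identify $\mathbb R^4$ with $\mathbb C^2$, keeping the real inner product. Let $\eta\in(0,1)$ be an absolute constant to be fixed below, and let $h$ be small in terms of $\eta$. Put

$$\omega_1=1,\qquad\omega_2=1+\eta,\qquad\zeta_j=\eta h^2+i\omega_jh,\qquad y_n=\Gamma(e^{n\zeta_1},e^{n\zeta_2}).$$

The amplitude $\Gamma$ will also be chosen below. Let $\Omega$ act on the $j$th complex coordinate as multiplication by $(2-2\cos\omega_jh)/h^2$. Define $g_n$, for $n\ge1$, by

$$y_{n+1}-2y_n+y_{n-1}=-h^2(\Omega y_n+g_n).$$

Since $|\cosh\zeta_j-\cos\omega_jh|\le C\eta h^3$, we have $|g_n|\le C\eta h|y_n|$, with $C$ independent of $\eta$.

We claim that $\max_j|1-e^{-l\zeta_j}|\ge h/2$ for all integers $l\ge1$. Put $t=lh$.

* If $t\le1$, the first coordinate gives at least $\sin t\ge h/2$.
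* If $1\le t\le1/\eta$, the two phases differ by $\eta t\in[\eta,1]$. One of them is at distance at least $\eta/2$ from $2\pi\mathbb Z$, which gives at least $\sin(\eta/2)\ge h/2$.
* If $t\ge1/\eta$, the modulus alone gives at least $1-e^{-h}\ge h/2$.

Consequently $|y_{n+l}-y_n|\ge h|y_{n+l}|/3$. The balls with centres $y_n$ and radii $r_n=h|y_n|/8$ are therefore disjoint.

**The potential.** Fix a smooth function $\phi$ supported in the unit ball and equal to one on the ball of radius $1/2$. Let $\varphi$ be the standard Gaussian density on $\mathbb R^4$, and set

$$U_1(q)=\sum_{n\ge1}g_n\cdot(q-y_n)\,\phi\Big(\frac{q-y_n}{r_n}\Big),\qquad U=\tfrac12q\cdot\Omega q+U_1*\varphi.$$

The supports are disjoint, so $\|\nabla^2U_1\|\le C\sup_n|g_n|/r_n\le C\eta$. Fix $\eta$ so small that $\nabla^2U\ge\frac12\mathrm{Id}$.

The bound $\|\partial^\beta\varphi\|_{L^1}\le\sqrt{\beta!}$, valid for every multi-index $\beta$, gives (A1) and (A3) with absolute constants. Moreover, $|\nabla U_1*\varphi-\nabla U_1|\le C$. Hence

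$$\nabla U(q)=\Omega q+g_n+O(1)\qquad\text{if }|q-y_n|\le r_n/2.$$

**Nearby trajectories.** Let $q_n$ be the Verlet positions, put $e_n=q_n-y_n$, and suppose that $|e_0|,|e_1|\le1$. As long as $|e_n|\le r_n/2$, the coordinates of the deviation satisfy

$$e^{(j)}_{n+1}-2\cos(\omega_jh)\,e^{(j)}_n+e^{(j)}_{n-1}=O(h^2).$$

The fundamental solution $\sin(n\omega_jh)/\sin(\omega_jh)$ is $O(1/h)$. Thus $|e_n|\le C_0(1+h^2n)/h$, up to and including any first exit from the balls of radius $r_n/2$.

On the other hand, $r_n/2\ge\Gamma h(1+\eta h^2n)/16$. With $\Gamma=16C_0/(\eta h^2)$ no exit occurs, and so

$$|q_L|\ge|y_L|/2\ge e^{\eta h^2L}\qquad\text{for all }L.$$

The initial conditions with $|e_0|,|e_1|\le1$ form a set of volume at least one, on which $|x|\le C\Gamma$. Normalizing $U(0)=0$, we have

$$c|x|^2-C\le\tilde H\le C(1+|x|^2)$$

uniformly in $h$. This set therefore has $\tilde\pi$-probability at least $e^{-Ch^{-4}}$, while $\mathbb E\tilde H\le C$. We conclude that

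$$\mathbb E[\Delta\tilde H]\ge\exp\big(2\eta h^2L-Ch^{-4}\big)-C.\qquad∎$$
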